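# How Wrong Can a Standalone Systemic Risk Forecast Be and Still Pass Every Backtest?

Claude

*Autonomous unpublished manuscript*

**Abstract.** CoVaR, CoES and MES are identifiable together with auxiliary quantiles, but not on their own. We ask how wrong a standalone forecast can be without being detected, when no model is imposed on the dynamics or on the forecaster's information. For CoVaR and conditional loss distributions with positive densities, the answer is an explicit interval. Forecasts in its interior are exactly correct for some richer information set, so no valid backtest has power against them. Conversely, for stationary ergodic data, one sequential test almost surely rejects all forecasts that leave the interval with positive probability.

For standard bivariate normal losses with correlation $\rho\in[0,1)$, we treat all three measures as the distress threshold $z$ grows, with the other level fixed. The undetectable forecasts then fill $[(\rho-\sqrt{1-\rho^2})z,\,z]$ up to $o(1)$. A forecast of zero is thus eventually undetectable if $\rho<1/\sqrt2$, and this constant is sharp.

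## 1 Motivation

The systemic risk measures CoVaR, CoES and MES (Adrian and Brunnermeier, 2016; Girardi and Ergün, 2013; Acharya et al., 2017) describe a loss $Y$ on the event that a reference loss $X$ exceeds its value-at-risk (VaR). Fissler and Hoga (2024, Proposition 4.1) prove that none of them is identifiable or elicitable by itself. They conclude that standalone forecasts cannot be backtested, and they build their tests on an additional forecast of the VaR of $X$.

Their proof exhibits two distributions with the same systemic risk whose mixture has a different one. So some errors escape detection. The argument does not say whether these errors are small or large, or whether anything can still be tested.

To our knowledge, later work leaves both questions open. The monitoring schemes of Dimitriadis and Hoga (2026), like the tests of Banulescu-Radu et al. (2021), require the VaR forecast. Fissler and Hoga (2024, Remark 4.3) and Dimitriadis and Hoga (2026, Remark 1) find wrong forecasts that pass one particular test, based on joint exceedances. For univariate expected shortfall, Bayer and Dimitriadis (2022) and Wang and Yu (2026) dispense with the VaR forecast by using regression or time-series models. We seek a lower bound that holds for all tests.

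Our contributions are as follows. First, we give a necessary condition for a bivariate distribution to be a mixture of distributions that share a prescribed law of $Y$ under distress. A strict form of this condition is sufficient (Theorem 3.1).

Second, for every distribution with a positive density, we compute the set of undetectable CoVaR forecasts up to its two endpoints (Theorem 3.2). At the usual levels $\alpha=\beta=0.95$, its lower endpoint is a supremum of conditional quantiles whose levels are at most $4.75\%$. Informally, a forecaster who keeps the VaR private can claim that the distress days were those on which $Y$ was small among days with similar $X$. In the Gaussian example of Fissler and Hoga, the true CoVaR is $3.23$, and the forecast $0$ is undetectable.

Third, we find the sharp limit for all three measures in the Gaussian model as $\beta\uparrow1$ (Theorem 3.3). Fourth, we show that a single test attains the CoVaR bound for stationary ergodic data (Theorems 4.1 and 4.2).

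Several ingredients are known. It is classical that a test has no power against mixtures of null distributions (Kraft, 1955), and that mixtures correspond to information structures (see Kamenica and Gentzkow, 2011). The possible distributions of a posterior quantile of a *single* variable were found by Benoît and Dubra (2011), Yang and Zentefis (2024) and Kolotilin and Wolitzky (2024). Theorem 3.1 adds a second variable, whose law beyond that quantile must not depend on the signal.

Section 2 gives the definitions and Section 3 the structural results. Section 4 treats backtests, Section 5 gives examples, and Section 6 concludes. The theorems are proved in the Supplement.

## 2 Formal definition of defensible forecasts

Fix $\alpha,\beta\in(0,1)$ and put
$$a=(1-\alpha)(1-\beta),\qquad b=\alpha(1-\beta),\qquad\text{so that } a+b+\beta=1 .$$
Let $\mathcal F$ be the class of distributions on $\mathbb R^2$ with a Lebesgue density. Let $\mathcal F^+$ contain those whose density is positive almost everywhere.

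For $(X,Y)\sim F\in\mathcal F$, write $\mathrm{VaR}(F)$ for the lower $\beta$-quantile of $X$. The *distress event* is $\{X>\mathrm{VaR}(F)\}$, and the *distress law* is the law of $Y$ given this event. Then $\mathrm{CoVaR}(F)=\mathrm{CoVaR}_{\alpha|\beta}(F)$ is the lower $\alpha$-quantile of the distress law. If the distress law has a finite mean, $\mathrm{MES}(F)$ is that mean, and $\mathrm{CoES}(F)$ is the average of its quantiles at levels in $(\alpha,1)$. We let $\mathrm{CoVaR}_{\gamma|0}$ be the $\gamma$-quantile of $Y$. Throughout, $T$ denotes one of the three measures.

A *corridor* is an interval $I=(v_1,v_2)$ with $-\infty\le v_1<v_2\le\infty$. It represents what is known about the undisclosed VaR.

**Definition 2.1.** A number $r$ is *defensible* for $T$ under $F$ within $I$ if some probability space carries $(X,Y)\sim F$ and a $\sigma$-algebra $\mathfrak G$ such that the conditional law $F^{\mathfrak G}$ of $(X,Y)$ given $\mathfrak G$ almost surely satisfies
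$$F^{\mathfrak G}\in\mathcal F,\qquad \mathrm{VaR}(F^{\mathfrak G})\in I,\qquad T(F^{\mathfrak G})=r .$$
We write $D_T(F)$ for the set of defensible numbers when $I=\mathbb R$.

An honest forecaster with information $\mathfrak G$ always reports $r$, while the evaluator sees losses with law $F$. A defensible report therefore cannot be refuted.

## 3 Structural results for standalone forecasts

### 3.1 Mixtures with a common distress law

Let $(X,Y)\sim F\in\mathcal F^+$, and let $L=\ell(Y)$ for a Borel function $\ell$. We shall use $L=Y$ and $L=\mathbf 1\{Y>c\}$. Given a probability measure $Q$ on $\mathbb R$, we say that $F$ *splits for $Q$ within $I$* if, for some $\mathfrak G$, the following hold almost surely: $F^{\mathfrak G}\in\mathcal F$, $\mathrm{VaR}(F^{\mathfrak G})\in I$, and under $F^{\mathfrak G}$ the law of $L$ given distress is $Q$.

For $Q$ absolutely continuous with respect to the law $P_L$ of $L$, put
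$$\pi=(1-\beta)\frac{\mathrm dQ}{\mathrm dP_L},\qquad u_l(x)=P\{X>x\mid L=l\},\qquad h(x)=\frac1\beta\,E\big(u_L(x)-\pi(L)\big)_+ .$$
Let $m(x)$ be the largest number in $[0,1]$ such that $u_L(x)\ge m(x)\pi(L)$ almost surely.

**Theorem 3.1.** *Let $F\in\mathcal F^+$ and $I=(v_1,v_2)$.*

*(i) If $F$ splits for $Q$ within $I$, then $Q\ll P_L$, $\ u_L(v_2)\le\pi(L)\le u_L(v_1)$ almost surely, and $h\le m$ on $I$.*

*(ii) Suppose that $Q\ll P_L$ and $u_L(v_2)<\pi(L)<u_L(v_1)$ almost surely. Suppose also that $h<m_0\le m$ on $I$ for a continuous non-increasing function $m_0$ with $m_0(v_1+)=1$. Then $F$ splits for $Q$ within $I$, with conditional laws in $\mathcal F^+$.*

The proof shows that the survival function of $\mathrm{VaR}(F^{\mathfrak G})$ must lie between $h$ and $m$. For constant $L$, these are the bounds in Kolotilin and Wolitzky (2024, Theorem 1).

The pair (VaR, CoVaR) is identifiable on $\mathcal F^+$ (Fissler and Hoga, 2024, Theorem 4.2). So the lower bounds derived from part (ii) do not rest on atoms or on non-unique quantiles.

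### 3.2 The defensible CoVaR forecasts

For $x\in[-\infty,\infty]$ and $c\in\mathbb R$, define
$$\begin{aligned}
M^-_x(c;X,Y)&=\mathbf 1\{X>x\}\big(b\,\mathbf 1\{Y>c\}-\beta\,\mathbf 1\{Y\le c\}\big)-ab,\\
M^+_x(c;X,Y)&=\mathbf 1\{X>x\}\big(a\,\mathbf 1\{Y\le c\}-\beta\,\mathbf 1\{Y>c\}\big)-ab .
\end{aligned}$$
Write $p(x)=P\{X>x,Y>c\}$ and $q(x)=P\{X>x,Y\le c\}$. Finally, set
$$\begin{aligned}
c_-(F)&=\sup_{a<u\le1}\mathrm{CoVaR}_{\gamma_-(u)\,|\,1-u}(F),&\gamma_-(u)&=\frac{b(u-a)}{(1-a)u}\in(0,b],\\
c_+(F)&=\inf_{b<u\le1}\mathrm{CoVaR}_{\gamma_+(u)\,|\,1-u}(F),&\gamma_+(u)&=1-\frac{a(u-b)}{(1-b)u}\in[1-a,1).
\end{aligned}$$

**Theorem 3.2.** *Let $F\in\mathcal F^+$.*

*(i) We have $c_-(F)<\mathrm{CoVaR}(F)<c_+(F)$ and*
$$\big(c_-(F),c_+(F)\big)\subseteq D_{\mathrm{CoVaR}}(F)\subseteq\big[c_-(F),c_+(F)\big].$$
*Every point of the open interval can be defended with conditional laws in $\mathcal F^+$.*

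*(ii) A number $c$ lies in the closed interval if and only if*
$$E\,M_x^-(c;X,Y)\le0\quad\text{and}\quad E\,M_x^+(c;X,Y)\le0\tag{3.1}$$
*for all $x\in[-\infty,\infty)$. It lies in the open interval if and only if all these inequalities are strict.*

*(iii) If $c$ is defensible within $I=(v_1,v_2)$, then (3.1) holds for all $x\in I$, and*
$$p(v_2)\le a\le p(v_1),\qquad q(v_2)\le b\le q(v_1).\tag{3.2}$$
*If all these inequalities are strict, then $c$ is defensible within $I$, with conditional laws in $\mathcal F^+$.*

In particular, *every* $F\in\mathcal F^+$ is a mixture of distributions that share one wrong CoVaR. If $X$ and $Y$ are independent, the interval runs from the $b$-quantile to the $(1-a)$-quantile of $Y$.

Part (iii) interpolates between the negative and the positive result of Fissler and Hoga. By (3.2), the defensible forecasts shrink to $\mathrm{CoVaR}(F)$ as the corridor shrinks to $\mathrm{VaR}(F)$.

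### 3.3 All three measures in the Gaussian model

**Theorem 3.3.** *Let $F$ be standard bivariate normal with correlation $\rho\in[0,1)$. Put $\sigma=\sqrt{1-\rho^2}$ and $z=\Phi^{-1}(\beta)$. Fix $\alpha\in(0,1)$ and $\eta>0$. For all $\beta$ sufficiently close to $1$ and each $T\in\{\mathrm{CoVaR},\mathrm{CoES},\mathrm{MES}\}$,*
$$\big[(\rho-\sigma)z+\eta,\ z-\eta\big]\ \subseteq\ D_T(F)\ \subseteq\ \big[(\rho-\sigma)z-\eta,\ z+\eta\big].$$

The true value of each measure is $\rho z+O(1)$. The largest undetectable understatement is therefore $\sigma z+O(1)$, which grows without bound. The forecast $0$ is eventually defensible if $\rho<1/\sqrt2$, and eventually indefensible if $\rho>1/\sqrt2$.

In the proof of the left inclusion, the whole distress law is the same for all signals. That inclusion thus survives a requirement to disclose this law.

## 4 Backtests for standalone forecasts

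Let $\mathfrak F_t$ be the evaluator's information at time $t$. The losses $Z_t=(X_t,Y_t)$ are $\mathfrak F_t$-measurable, and their forecast $r_t$ is $\mathfrak F_{t-1}$-measurable. Write $F_t$ for the law of $Z_t$ given $\mathfrak F_{t-1}$. The forecaster may know more than the evaluator, so the null hypothesis of correct forecasts is:

> $H_0$: On some extension of the probability space, there is a filtration $\mathfrak G_t\supseteq\mathfrak F_t$ such that, for all $t\ge1$, the law of $Z_t$ given $\mathfrak G_{t-1}$ almost surely lies in $\mathcal F$ and has $T$-value $r_t$.

### 4.1 A lower bound for all tests

**Theorem 4.1.** *(i) Let $T=\mathrm{CoVaR}$. Suppose that $F_t\in\mathcal F^+$ and $c_-(F_t)<r_t<c_+(F_t)$ almost surely for all $t$. Then $H_0$ holds, with conditional laws in $\mathcal F^+$. Hence every test of $H_0$ with level $\nu$ rejects with probability at most $\nu$, and likewise for asymptotic levels.*

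*(ii) Let $T$ be any of the three measures. Let the $Z_t$ be i.i.d. with law $F$ and generate $\mathfrak F_t$, and let $r_t=r\in D_T(F)$. Then $H_0$ holds. Moreover, consider any test that has level $\nu$ for all sequences of independent observations with laws in $\{F'\in\mathcal F:T(F')=r\}$. It rejects with probability at most $\nu$.*

Part (ii) shows that excluding private information from the null does not help a test with a guaranteed level.

The theorem also covers comparative backtests. Put a rival's forecasts, even the true $F_t$, into $\mathfrak F_{t-1}$. A rule that declares correct forecasts inferior to the rival's with probability at most $\nu$ is then a level-$\nu$ test of $H_0$.

### 4.2 A test that attains the bound

Let $T=\mathrm{CoVaR}$. Enumerate by $j=1,2,\dots$ all choices of a sign, a rational $x$, a lag $k\ge0$ and a finite union $A$ of rational boxes in $\mathbb R^{3k+1}$. For the $j$th choice, put
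$$S_{j,n}=\sum_{t=k+1}^n\mathbf 1\{(r_t,Z_{t-1},r_{t-1},\dots,Z_{t-k},r_{t-k})\in A\}\,M^\pm_x(r_t;Z_t).$$
Reject at time $n$ if, for some $j\le n$,
$$S_{j,n}>\sqrt{\frac n2\log\frac{j(j+1)\,n(n+1)}{\nu}}.\tag{4.1}$$

**Theorem 4.2.** *(i) Under $H_0$, this test ever rejects with probability at most $\nu$.*

*(ii) Let $(r_t,Z_t)_{t\in\mathbb Z}$ be stationary and ergodic, and let $\mathfrak F_{t-1}=\sigma(r_s,Z_{s-1}:s\le t)$. Suppose that $F_t\in\mathcal F^+$ almost surely and $P\{r_t\notin[c_-(F_t),c_+(F_t)]\}>0$. Then the test rejects almost surely.*

The test serves to prove sharpness, and we make no claim about its power in short samples.

## 5 Two examples

Let $\alpha=\beta=0.95$, so that $\gamma_-\le0.0475$ and $\gamma_+\ge0.9975$. By Theorem 3.2(ii) and the identities (A.1) below, $c_-(F)<0<c_+(F)$ holds whenever
$$0.05\le P\{Y\le0\mid X>x\}\le0.95\quad\text{for all $x$ with }P\{X>x\}>a.\tag{5.1}$$

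**Example 5.1.** Let $F$ be centred normal with correlation $\rho\in[0,0.46]$. The probability in (5.1) is non-increasing in $x$ and at most $1/2$. Standardise $X$ and put $x_a=\Phi^{-1}(1-a)$, so that $E[X\mid X>x_a]<3.11$. Since $\bar\Phi=1-\Phi$ is convex on $[0,\infty)$,
$$P\{Y\le0\mid X>x_a\}=E\big[\bar\Phi(\rho X/\sigma)\mid X>x_a\big]\ge\bar\Phi(3.11\rho/\sigma)\ge\bar\Phi(1.62)>0.05 .$$
So $0$ is defensible. This covers the model in Section G of Fissler and Hoga (2024), where $\rho\approx0.354$ and the true CoVaR is about $3.23$.

**Example 5.2.** Let $F\in\mathcal F^+$ have a $t$-copula with five degrees of freedom and parameter $|\rho|\le0.62$, and let $Y$ have median zero. Given $X$, the probability of $\{Y\le0\}$ is the $t_6$ distribution function at a point of modulus at most $|\rho|\sqrt{6/(1-\rho^2)}<1.94$. The $95\%$ quantile of $t_6$ exceeds $1.94$, so (5.1) holds.

The conditional laws in the GARCH–GAS simulation design of Fissler and Hoga (2024, Section F) have this form, with a time-varying parameter $\rho_t$. Consider a bank that reports a CoVaR of zero whenever $|\rho_t|\le0.62$, and the truth otherwise. By Theorem 4.1, no valid test of $H_0$ has power against it at any sample size.

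## 6 Discussion and outlook

Apart from boundary cases, the inequalities (3.1) are everything that a standalone CoVaR forecast implies about losses with a positive density. They can be tested, but they can be satisfied by very large understatements. This gives a quantitative reason to demand the VaR forecast, or at least a narrow corridor for it.

Our results have three limits. For CoES and MES, we determine the defensible set only asymptotically and only in the Gaussian model. For other distributions, Theorem 3.1(ii) and inequalities (A.3)–(A.4) give inner and outer bounds, which need not meet. Next, the conditional laws we construct need not belong to any standard time-series model, so an evaluator who imposes one may detect more. Finally, disclosing other quantities, such as the marginal law of $Y$, may shorten the interval. We do not determine by how much.

# Supplement

## A Proofs for Section 3

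The following coupling is the bivariate maximum-entropy law of order statistics of Butucea et al. (2018). We prove the version that we need.

**Lemma A.1.** *Let $\mu_1,\mu_2$ be atomless probability measures on an open interval $J$ with $\mu_1(x,\infty)<\mu_2(x,\infty)$ for all $x\in J$. Then they have a coupling with a density with respect to $\mu_1\otimes\mu_2$ that is positive on $\{x_1<x_2\}$ and zero elsewhere.*

*Proof.* Put $g(x)=\mu_2(x,\infty)-\mu_1(x,\infty)$ and $\mathrm d\lambda=\mathrm d\mu_2/g$. The measure $\lambda$ is atomless and locally finite on $J$. Let $U_1\sim\mu_1$. Let $U_2$ be the first point to the right of $U_1$ of an independent Poisson process with intensity $\lambda$, or $+\infty$ if there is none.

With $\tilde g(x)=P\{U_1\le x<U_2\}$, the law of $U_2$ on $J$ is $\tilde g\,\mathrm d\lambda$. Hence both $g$ and $\tilde g$ solve
$$\psi(x)=\mu_1(-\infty,x]-\int_{(-\infty,x]}\psi\,\mathrm d\lambda .$$
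Their difference therefore satisfies $\Delta(x)=\Delta(s)e^{-\lambda(s,x]}$ for $s<x$ in $J$. Also $|\Delta(s)|\le\mu_1(-\infty,s]\to0$ as $s\downarrow\inf J$. So $\tilde g=g$, and $U_2\sim\mu_2$. The required density is $\mathbf 1\{x_1<x_2\}\,e^{-\lambda(x_1,x_2]}/g(x_2)$. ∎

**Proof of Theorem 3.1(i).** Put $V=\mathrm{VaR}(F^{\mathfrak G})$. For Borel sets $A$,
$$P\{X>V,\,L\in A\mid\mathfrak G\}=(1-\beta)Q(A).$$
Thus $Q\ll P_L$ and $\pi(L)=P\{X>V\mid L\}$. Since $V\in I$, this lies between $u_L(v_2)$ and $u_L(v_1)$. Next,
$$P\{X>x,\,L\in A\}\ge P\{V>x,\,X>V,\,L\in A\}=P\{V>x\}(1-\beta)Q(A),$$
so $m(x)\ge P\{V>x\}$. Finally, $(u_L(x)-\pi(L))_+\le P\{x<X\le V\mid L\}$. Taking expectations gives $\beta h(x)\le P\{V>x,\,X\le V\}=\beta P\{V>x\}$. ∎

**Proof of Theorem 3.1(ii).** We construct the conditional VaR as a random variable $V$ and take $\mathfrak G=\sigma(V)$.

Discard a null set of values $l$. We may then assume that $X$ has a positive density given $L=l$, that $u_l(v_2)<\pi(l)<u_l(v_1)$, and that $u_l\ge m_0\pi(l)$ at all rational points of $I$. By continuity, the last inequality holds on all of $I$. The function $h$ is continuous and non-increasing, with $h(v_2-)=0$.

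*Step 1: the law of $V$.* Take a continuous decreasing bijection $\theta:I\to(0,1)$ and put $\bar N=\theta m_0+(1-\theta)h$. Then $h<\bar N<m_0$ on $I$. For $x<x'$,
$$\bar N(x)\ge\theta(x')m_0(x)+(1-\theta(x'))h(x)\ge\bar N(x').$$
Moreover, $\bar N(v_1+)=1$ and $\bar N(v_2-)=0$. So $\bar N$ is the survival function of an atomless law $N$ on $I$.

*Step 2: marking the distress outcomes.* Let $x_l\in I$ solve $u_l(x_l)=\pi(l)$, and put $w^*(x,l)=\mathbf 1\{x>x_l\}$. Given $w^*(X,L)=0$, the survival function of $X$ is $h$. Given $w^*(X,L)=1$ and $L=l$, it is $\min\{1,u_l/\pi(l)\}$, which is at least $m_0$ on $I$.

We perturb $w^*$ to obtain positive densities. Fix $x_0\in I$. For $x\in I$, let $\delta(x)$ be $\beta/2$ times the minimum of $\min\{\bar N-h,\,m_0-\bar N\}$ over the closed interval between $x$ and $x_0$. Put $\delta=0$ off $I$. Then $0<\delta<1$ on $I$, and $\delta$ does not increase as $x$ moves away from $x_0$. Define
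$$e_l^-=E[\delta(X)\mathbf 1\{X\le x_l\}\mid L=l],\qquad e_l^+=E[\delta(X)\mathbf 1\{X>x_l\}\mid L=l],$$
$$w(x,l)=w^*(x,l)+\pi(l)\delta(x)\big(e_l^+\mathbf 1\{x\le x_l\}-e_l^-\mathbf 1\{x>x_l\}\big).$$
Then $w=0$ to the left of $I$, $0<w<1$ on $I$, and $w=1$ to the right of $I$. By construction, $E[(w-w^*)(X,L)\mid L]=0$. Moreover,
$$\big|E[(w-w^*)(X,L)\,\mathbf 1\{X>x\}\mid L]\big|\le\pi(L)\delta(x).$$
For $x\ge x_0$ this is immediate. For $x<x_0$ it follows by passing to the complementary event $\{X\le x\}$.

Let $B$ be a Bernoulli variable with $P\{B=1\mid X,Y\}=w(X,L)$. Then $P\{B=1\}=1-\beta$, and $L\sim Q$ given $B=1$. Let $\tilde h$ be the survival function of $X$ given $B=0$, and let $k_l$ be that of $X$ given $B=1$ and $L=l$. The last display gives
$$\tilde h\le h+\frac{1-\beta}{\beta}\,\delta<\bar N<m_0-\delta\le k_l\quad\text{on }I .$$

*Step 3: drawing $V$.* We also have $\tilde h<1=\bar N$ to the left of $I$, and $\bar N=0<k_l$ to the right of $I$. So Lemma A.1 applies to $(\tilde h,\bar N)$ on $(-\infty,v_2)$, and to $(\bar N,k_l)$ on $(v_1,\infty)$. It yields coupling densities $\kappa^-(x,v)$, positive exactly when $x<v$, and $\kappa^+_l(x,v)$, positive exactly when $x>v$. The explicit formula shows that $\kappa^+_l(x,v)$ is jointly measurable in $(l,x,v)$.

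Given $(X,Y,B)$, draw $V$ from $\kappa^-(X,v)N(\mathrm dv)$ if $B=0$, and from $\kappa^+_L(X,v)N(\mathrm dv)$ if $B=1$. Then $\{B=1\}=\{X>V\}$ almost surely. Furthermore, $V$ has law $N$ given $B=0$, and also given $B=1$ and $L=l$. Hence
$$P\{X>V,\,L\in A\mid V\}=(1-\beta)Q(A).$$
If $f$ is the density of $F$, the density of $(X,Y)$ given $V=v$ is
$$f(x,y)\Big[\big(1-w(x,\ell(y))\big)\kappa^-(x,v)+w(x,\ell(y))\,\kappa^+_{\ell(y)}(x,v)\Big].$$
This is positive almost everywhere. So the conditional law lies in $\mathcal F^+$, its VaR is $v\in I$, and under it $L$ has law $Q$ given distress. ∎

**Proof of Theorem 3.2.** With $u=p+q=P\{X>x\}$, we have
$$\begin{aligned}
EM_x^-&=b(p-a)-\beta q=b(u-a)-(1-a)q,\\
EM_x^+&=a(q-b)-\beta p=a(u-b)-(1-b)p .
\end{aligned}\tag{A.1}$$

We first show that
$$F'\in\mathcal F,\ \ \mathrm{CoVaR}(F')=c\quad\Longrightarrow\quad E_{F'}M^\pm_x(c;X,Y)\le0\ \text{ for all }x,\tag{A.2}$$
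with strict inequalities if $F'\in\mathcal F^+$. At $v=\mathrm{VaR}(F')$ we have $p(v)=a$ and $q(v)=b$. For $x\ge v$, use $p\le a$ in the first expression for $EM^-_x$. For $x<v$, use $q\ge b$ and $u\le1$ in the second. If $F'\in\mathcal F^+$ and $x<\infty$, then $q>0$ in the first case and $q>b$ in the second, which gives strictness. At $x=\infty$ the expectation is $-ab$. The argument for $M^+_x$ is symmetric.

*(ii)* As $x$ ranges over $[-\infty,\infty)$, $u$ ranges over $(0,1]$. If $u\le a$, then $EM_x^-<0$. If $u>a$, then $EM_x^-\le0$ is equivalent to $q/u\ge\gamma_-(u)$, and hence to $c\ge\mathrm{CoVaR}_{\gamma_-(u)|1-u}(F)$. The same equivalence holds with strict inequalities. Treating $M_x^+$ likewise characterises the closed interval, and shows that all inequalities are strict in the open one.

Conversely, $EM^\pm_x$ is jointly continuous in $(x,c)$ on $[-\infty,\infty]\times\mathbb R$ and equals $-ab$ at $x=\infty$. By compactness, strict inequalities at $c$ persist in a neighbourhood of $c$. So $c$ lies in the open interval.

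*(iii)* Apply Theorem 3.1 with $L=\mathbf 1\{Y>c\}$ and $Q\{1\}=1-\alpha=1-Q\{0\}$. A law in $\mathcal F$ with CoVaR equal to $c$ gives $L$ the law $Q$ under distress. For laws in $\mathcal F^+$, the converse also holds. Here $\pi(1)=a/P\{Y>c\}$ and $\pi(0)=b/P\{Y\le c\}$, so the bounds on $\pi$ are (3.2). Moreover,
$$h=\frac{(p-a)_++(q-b)_+}{\beta},\qquad m=\min\Big\{1,\frac pa,\frac qb\Big\}.$$
By (A.1), $h\le m$ implies (3.1). This proves necessity.

Now suppose that all inequalities are strict. Then $m$ is continuous and non-increasing, with $m(v_1+)=1$. Since $u_L(x)<1$ and $\pi(L)<1$, we have $h<E(1-\pi(L))/\beta=1$ on $I$. If $m=p/a<1$, then $h=(q-b)_+/\beta<p/a$, because $EM^+_x<0$ and $p>0$. The case $m=q/b<1$ is symmetric. So Theorem 3.1(ii) applies with $m_0=m$.

*(i)* For $I=\mathbb R$, the conditions (3.2) at $v_2$ hold strictly, and those at $v_1$ are (3.1) at $x=-\infty$. The inclusions now follow from (ii) and (iii). The true CoVaR is an interior point by (ii) and the strict form of (A.2). ∎

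**Proof of Theorem 3.3.** We may take $\eta\le1$ and prove the statement with $2\eta$ in place of $\eta$. Write $Y=\rho X+\sigma W$, where $W$ is standard normal and independent of $X$. Let $\varphi$ be the standard normal density, and assume $z\ge1$, so that $\beta>1/2$.

*Step 1: the outer inclusion.* Let $F'\in\mathcal F$ have $T(F')=r$ and distress law $G$. For $s>0$,
$$\int(r+s-y)_+\,\mathrm dG\ge\alpha s,\qquad\int(y-r+s)_+\,\mathrm dG\ge(1-\alpha)s .$$
For CoVaR, this follows from $G(-\infty,r]=\alpha$. For MES, it follows from Jensen's inequality. For CoES, apply Jensen's inequality to $G$, whose mean is at most $r$, and to its upper $(1-\alpha)$-tail, whose mean is $r$. Consequently, under $F'$ and for every $x$,
$$E\big[\mathbf 1\{X>x\}(r+s-Y)_+\big]\ge\frac{sb}{\beta}\big(P\{X>x\}-(1-\beta)\big),\tag{A.3}$$
$$E(Y-r+s)_+\ge sa.\tag{A.4}$$
To see (A.3), note that its right side is non-positive if $x\ge\mathrm{VaR}(F')$. Otherwise its left side is at least $sb$ and its right side is at most $sb$. Both inequalities pass to mixtures, so they hold under $F$ for every $r\in D_T(F)$.

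Take $s=\eta$, and recall that $E(W-w)_+\le\varphi(w)$ for $w\ge0$. If $r\ge z+2\eta$, the left side of (A.4) is at most $\varphi(z+\eta)=o(1-\beta)$. This is impossible for large $z$.

If $r\le(\rho-\sigma)z-2\eta$, choose $x$ with $\bar\Phi(x)=2(1-\beta)$. For large $z$ we have $x\ge z-\eta/2$. On $\{X>x\}$ it follows that $r+\eta-Y\le\sigma(-W-z-\eta/2)$. So the left side of (A.3) is at most $2(1-\beta)\varphi(z+\eta/2)=o((1-\beta)^2)$. The right side is $\eta\alpha(1-\beta)^2/\beta$, which is again impossible.

*Step 2: candidate distress laws.* We use Theorem 3.1 with $L=Y$ and $I=\mathbb R$, so that $u_y(x)=\bar\Phi((x-\rho y)/\sigma)$. Put
$$d=\sigma^2\eta/16,\qquad x_1=z+d,\qquad\xi(y)=x_1+(-z-y)_+,\qquad\varepsilon=\frac{P\{X>\xi(Y)\}}{1-\beta}.$$
Then $\varepsilon\le\bar\Phi(z+d)/\bar\Phi(z)\le e^{-dz}$. For each window $K_\tau=[\tau,\tau+d]$ contained in $[(\rho-\sigma)z+\eta,\,z-\eta]$, let
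$$Q_\tau=\varepsilon\,\mathrm{Law}\big(Y\mid X>\xi(Y)\big)+(1-\varepsilon)\,\mathrm{Law}(Y\mid Y\in K_\tau).$$
The corresponding function $\pi$ is
$$\pi(y)=u_y(\xi(y))+\frac{(1-\varepsilon)(1-\beta)}{P\{Y\in K_\tau\}}\,\mathbf 1\{y\in K_\tau\}.$$
All estimates below are uniform in $\tau$.

*Step 3: an estimate on the window.* Let $y\in K_\tau$. We use the identity
$$(z-\rho y)^2/\sigma^2=z^2-y^2+(y-\rho z)^2/\sigma^2.$$
It gives $u_y(\xi(y))\le u_y(z)\le e^{(y^2-z^2)/2}$. Since $K_\tau\subseteq[-z,z]$, we have $P\{Y\in K_\tau\}\ge d\,\varphi(y)e^{-dz}$. Also $1-\beta\le\varphi(z)$. Hence
$$2\log\pi(y)\le y^2-z^2+2dz+O(1).$$
Uniformly in $w\in\mathbb R$, we have $2\log\bar\Phi(w)=-w_+^2+O(\log(2+w_+))$. For $x\le x_1$, therefore,
$$2\log\frac{u_y(x)}{\bar\Phi(x)\pi(y)}\ge R(x)-2dz-O(\log z),\qquad R(x)=z^2-y^2+x_+^2-\frac{(x-\rho y)_+^2}{\sigma^2}.$$

The function $R$ is non-increasing on $(-\infty,0]$, non-decreasing on $[0,(\rho y)_+]$ and concave thereafter. Its minimum on $(-\infty,z]$ is thus $R(0)$ or $R(z)$. Both values have the form $z^2-s^2$. For $R(0)$, we have $s=y$ if $y\ge0$, and $s=|y|/\sigma$ if $y<0$. For $R(z)$, we have $s=|y-\rho z|/\sigma$. The position of $K_\tau$ and the inequality $1-\rho\le\sigma$ give $0\le s\le z-\eta$ in each case. So $R\ge\eta z$ on $(-\infty,z]$.

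On $[z,x_1]$ we have $R'\ge-6z/\sigma^2$. Hence $R(x)-2dz\ge\eta z-8dz/\sigma^2=\eta z/2$ for all $x\le x_1$. For large $z$, this yields
$$u_y(x)\ge4\bar\Phi(x)\pi(y)\qquad\text{for all }x\le x_1,\ y\in K_\tau.\tag{A.5}$$
Letting $x\to-\infty$ shows that $\pi\le1/4$ on $K_\tau$. Thus $0<\pi<1$ everywhere. It follows that $h<1$ on $\mathbb R$ and $h(-\infty)=1$.

*Step 4: the hypotheses of Theorem 3.1(ii).* Let $x\le x_1$. For $y\notin K_\tau$ we have $u_y(x)\ge\pi(y)$. Together with (A.5) and $h\le\bar\Phi/\beta$, this gives
$$m(x)\ge\min\{1,4\bar\Phi(x)\}>h(x).$$

Now let $x\ge x_1$. Put $y_x=-z-(x-x_1)$ and $g(x)=u_{y_x}(x)$, and note that $u_y(x)$ is non-decreasing in $y$.

- If $y\ge y_x$, then $\xi(y)\le x$, so $g(x)\le u_y(x)\le\pi(y)<1$.
- If $y<y_x$, then $y\notin K_\tau$ and $\xi(y)>x$, so $\pi(y)\le u_y(x)\le g(x)$.

It follows that $m(x)\ge g(x)$ and $h(x)\le g(x)P\{Y<y_x\}/\beta<g(x)$.

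The function $g$ is continuous and decreasing, and $g(x_1)\le\bar\Phi(x_1)$. So an admissible choice of $m_0$ is
$$m_0=\min\{1,\ 4\bar\Phi,\ h+g(x_1)-h(x_1)\}\ \text{ on }(-\infty,x_1],\qquad m_0=g\ \text{ on }[x_1,\infty).$$
Hence $F$ splits for every $Q_\tau$.

*Step 5: the inner inclusion.* Let $r(\tau)$ be the $\alpha$-quantile, the expected shortfall or the mean of $Q_\tau$, according to $T$. By Step 4, $r(\tau)\in D_T(F)$.

Since $E[|Y|\mid X>x_1]\le z+3$, the Wasserstein-1 distance between $Q_\tau$ and $\mathrm{Law}(Y\mid Y\in K_\tau)$ is at most $(2z+3)e^{-dz}$. The mean and the expected shortfall are Lipschitz in this distance, with constant at most $1/(1-\alpha)$. The $\alpha$-quantile lies in $K_\tau$ once $\varepsilon<\min\{\alpha,1-\alpha\}$. Thus $r(\tau)\in[\tau-d,\tau+2d]$ for large $z$.

The law $Q_\tau$ has a positive density and is Wasserstein-continuous in $\tau$, so $r(\tau)$ is continuous. By the intermediate value theorem, it takes every value in $[(\rho-\sigma)z+2\eta,\,z-2\eta]$. ∎

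## B Proofs for Section 4

**Proof of Theorem 4.1.** *(i)* For $F\in\mathcal F^+$ and $c\in(c_-(F),c_+(F))$, the proofs of Theorems 3.1 and 3.2 give a kernel for drawing $V$ given $(X,Y)$. Use the same $\theta$ and $x_0$ for all $(F,c)$. The kernel is then built from integrals, quantiles and minima of continuous functions over compact intervals. It is therefore jointly measurable in $(F,c,x,y)$.

Adjoin i.i.d. uniform variables $U_t$, independent of $\mathfrak F_\infty$. Use $U_t$ to draw $V_t$ from the kernel at $(F_t,r_t,Z_t)$, and put $\mathfrak G_{t-1}=\mathfrak F_{t-1}\vee\sigma(V_1,\dots,V_t)$.

The variables $V_1,\dots,V_{t-1}$ are measurable with respect to $\mathfrak F_{t-1}\vee\sigma(U_1,\dots,U_{t-1})$. So they are conditionally independent of $(Z_t,V_t)$ given $\mathfrak F_{t-1}$. The law of $Z_t$ given $\mathfrak G_{t-1}$ is thus its law given $\mathfrak F_{t-1}$ and $V_t$. By construction, this law lies in $\mathcal F^+$ and has CoVaR equal to $r_t$.

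*(ii)* Take independent copies $(Z_t,\mathfrak H_t)$ of the pair $((X,Y),\mathfrak G)$ in Definition 2.1. The filtration $\mathfrak G_{t-1}=\mathfrak F_{t-1}\vee\mathfrak H_1\vee\dots\vee\mathfrak H_t$ verifies $H_0$.

Given all the $\mathfrak H_t$, the observations are independent, with laws in $\{F'\in\mathcal F:T(F')=r\}$. The conditional rejection probability is at most $\nu$, and hence so is its expectation. ∎

**Proof of Theorem 4.2.** *(i)* By (A.2), each summand of $S_{j,n}$ has a non-positive conditional mean given $\mathfrak G_{t-1}$. The summands lie in a fixed interval of length at most one. The Azuma–Hoeffding inequality then gives $P\{S_{j,n}>\lambda\}\le e^{-2\lambda^2/n}$ for $\lambda>0$. So (4.1) has probability at most $\nu/[j(j+1)n(n+1)]$. These bounds sum to $\nu$ over all $j$ and $n$.

*(ii)* By Theorem 3.2(ii) and continuity in $x$, there are a sign and a rational $x$ for which the event
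$$C=\big\{E[M^\pm_x(r_t;Z_t)\mid\mathfrak F_{t-1}]>0\big\}$$
has positive probability. Then $E[\mathbf 1_C\,M^\pm_x(r_t;Z_t)]>0$.

Every event in $\mathfrak F_{t-1}$ can be approximated in probability by the events appearing in the sums $S_{j,n}$, and $M^\pm_x$ is bounded. So for some $j$ the summands of $S_{j,n}$ have a positive mean. By Birkhoff's ergodic theorem, $S_{j,n}$ grows linearly in $n$ almost surely. The boundary in (4.1) is $o(n)$, so it is eventually crossed. ∎
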